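# Routers Freeze by Symmetry: A Short Proof of Expert Collapse in Infinite Width Mixture of Experts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mixture-of-Experts (MoE) networks are useful only if the router learns to distinguish between experts. Dhir, Cevher and Vankadara showed that under maximal update scaling, a soft router without bias fails to do so at infinite width. At every step of SGD or Adam the gates are equal and the experts are identically distributed, and with softmax gating the router gradient vanishes. Their proof writes training as a Tensor Program and relies on the Master Theorem. We give a short, self-contained proof of the full statement, including the existence of the limits. Symmetry between the experts gives the result once the limits are known to be deterministic, and this is needed only in mean square. In that norm it follows from a rank-one Gaussian conditioning step, with no limit formulas and no non-degeneracy assumption. One argument covers both optimisers and both gates. Separately, we prove an $n^{-1/2}$ bound at finite width and give a direct proof of router saturation under the Standard Parametrisation.

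## 1 Introduction

An MoE layer averages the outputs of several experts, with weights chosen by a router [5]. Training is meant to divide the work between the experts. Whether it does so in a wide network depends on how the initialisation and learning rates scale with the width $n$.

For dense networks, the Maximal Update parametrisation (μP) keeps training stable while features continue to learn [16, 17]. Dhir et al. [4] derived its analogue for a fixed number of experts, μP-MoE, and found that it rules out specialisation under soft routing without a router bias. This result [4, Propositions 4.2 and 4.3] covers every finite training horizon, and we refer to it as their main theorem.

Its proof has three layers. Training is encoded as a Tensor Program, once for SGD and once for Adam. Master Theorems [15, 17] then supply recursions for the limit. Finally, an induction checks that these recursions treat all experts alike. A permutation argument in [4, Remark G.6] shortens the last layer, but rests on the other two. We remove those two layers. Our contributions are the following:

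- We prove the main theorem from two elementary lemmas and a permutation of the experts (Theorem 4.1). The whole proof is Appendices A and B.1, and it uses only textbook probability.
- By an independent argument, we bound the differences between router logits by $O(n^{-1/2})$, with exponentially small failure probability for any fixed deviation (Proposition 4.3).
- For completeness, we treat the two results of [4] on the start of training, which concern the Standard Parametrisation (SP) and Top-K routing, also without Tensor Programs (Section 5).

## 2 Setup and Background

For $u,v\in\mathbb R^n$ we write $\langle u,v\rangle=u^\top v/n$ and $\|u\|=\langle u,u\rangle^{1/2}$. The Euclidean norm is $|u|$. A *Gaussian vector* has independent $\mathcal N(0,1)$ entries. A *Gaussian matrix* is $n\times n$ with independent $\mathcal N(0,1/n)$ entries.

### 2.1 Mixture of Experts

**Definition 2.1 (Soft MoE without router bias).** On input $\xi\in\mathbb R^{d_{\rm in}}$, the network computes

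$$x=W^1\xi,\quad z=W^2x,\quad p=G(z),\quad y^k=W^{3,k}x,\quad y=\sum_{k=1}^m p_ky^k,\quad f=W^4y.$$

Here $x,y^k\in\mathbb R^n$, $z\in\mathbb R^m$, $f\in\mathbb R^{d_{\rm out}}$, and $G$ is the softmax or the coordinatewise sigmoid. In [4], the variables $x,z,p,y^k$ are called $\mathbf h^1,\mathbf h^2,\tilde{\mathbf h}^2,\mathbf h^{3,k}$.

**Setting 2.2.** Only $n$ grows. The number of experts $m\ge2$, the number of steps and the batches are fixed. Each example consists of an input and a continuously differentiable loss $\ell(f)$. The loss $\mathcal L_t$ is the average over batch $t$.

### 2.2 Parametrisation and Scaling

**Definition 2.3 (bcd-Parametrisation [4]).** Layer $l$ starts with independent $\mathcal N(0,n^{-2b_l})$ entries and is updated entrywise by

$$W^l_{t+1}=W^l_t-\eta n^{-c_l}\,\Psi_t\big(n^{d_l}\nabla_{W^l}\mathcal L_0,\dots,n^{d_l}\nabla_{W^l}\mathcal L_t\big).$$

For SGD, $\Psi_t(\gamma_0,\dots,\gamma_t)=\gamma_t$ and $d_l=0$. For Adam, $\Psi_t=\hat m/(\sqrt{\hat v}+\epsilon)$ with $\epsilon>0$. Here $\hat m$ and $\hat v$ average $\gamma_s$ and $\gamma_s^2$ with weights proportional to $\beta_1^{t-s}$ and $\beta_2^{t-s}$.

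The main proof uses only one property of the optimiser:

$$\Psi_t\text{ is continuous and }|\Psi_t(\gamma)|\le C|\gamma|.\tag{1}$$

The exponents of μP-MoE are as follows.

| Layer | $b_l$ | $c_l$ (SGD) | $c_l$ (Adam) | $d_l$ (Adam) |
|---|---|---|---|---|
| 1 | 0 | −1 | 0 | 1 |
| 2 | 1 | 1 | 1 | 0 |
| 3 | 1/2 | 0 | 1 | 1 |
| 4 | 1 | 1 | 1 | 0 |

Put $U=W^1$, $R=nW^2$, $E^k=W^{3,k}$ and $V=nW^4$. Initially the columns of $U$ and the rows $R_k,V_i$ are Gaussian vectors, and the $E^k$ are Gaussian matrices. The forward pass becomes

$$x=U\xi,\quad z_k=\langle R_k,x\rangle,\quad p=G(z),\quad y^k=E^kx,\quad y=\sum_kp_ky^k,\quad f_i=\langle V_i,y\rangle.\tag{2}$$

With $\chi=\nabla\ell(f)$, the backward pass is

$$q=\sum_i\chi_iV_i,\quad r_k=\langle q,y^k\rangle,\quad g=G'(z)^\top r,\quad a=\sum_k\big(g_kR_k+p_k(E^k)^\top q\big).\tag{3}$$

Thus $r=\nabla_p\ell$, $g=\nabla_z\ell$ and $\nabla_{W^2}\ell=gx^\top$. For both optimisers, the updates are

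$$\Delta U=-\eta\Psi_t[a\xi^\top],\quad \Delta R=-\eta\Psi_t[gx^\top],\quad \Delta E^k=-\frac\eta n\Psi_t[p_kqx^\top],\quad \Delta V=-\eta\Psi_t[\chi y^\top],\tag{4}$$

where $\Psi_t[M]$ applies $\Psi_t$ entrywise to the batch averages of $M$ at steps $0,\dots,t$.

### 2.3 Standard Facts

**(F1)** For laws on $\mathbb R^j$ with finite second moments, convergence in the Wasserstein distance $\mathcal W_2$ is equivalent to weak convergence together with convergence of the second moment [14, Theorem 6.9]. By Skorokhod's representation, it holds exactly when the laws can be realised by random variables converging in $L^2$.

**(F2)** A Gaussian matrix $H$ satisfies $\mathbb P(\|H\|_{\rm op}>3)\le2e^{-n/2}$. For a Gaussian vector $\zeta$ and fixed $\delta>0$, the probability that $|\|\zeta\|-1|>\delta$ is exponentially small in $n$ [13, Corollary 5.35]. By Borel–Cantelli, almost surely $\|H\|_{\rm op}\le3$ for large $n$ and $\|\zeta\|\to1$, however the different widths are coupled.

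## 3 Related Work

The theorem we prove is due to Dhir et al. [4], as is the idea of permuting the experts together with their router rows [4, Remark G.6]. Jiang et al. [6] and Vankadara et al. [12] study MoE scaling through dynamical mean-field theory. The latter also report the collapse of soft softmax routing when the number of experts is fixed.

Conditioning a Gaussian matrix on its earlier products goes back to Bolthausen [3] and Bayati and Montanari [1], and underlies the Master Theorem of Yang [15]. Revealing one orthogonal direction at a time is the principle of Lu's simulation algorithm [7]. Reeves [11] and Mosig García [10] obtain quantitative bounds from related couplings, and [9] represents maximal update limits by bounded operators on Hilbert spaces. Our kernel step is a form of the nonlinear outer product of Yang and Littwin [17].

Lemma A.3 is a weak Master Theorem in this tradition. Our contribution is to identify how little is needed, and to give the short proof that this permits. Conditioning proofs must deal with vectors that become linearly dependent in the limit. Yang [15] does so through an analysis of rank stability, and Berthier et al. [2] by adding noise and later removing it. We track only mean squares, so a vanishing direction can be discarded using (F2). We also never identify the limit, so no covariance or correction term is computed.

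## 4 Scaling Soft MoEs

All results in this section hold for SGD and Adam under μP-MoE.

### 4.1 Infinite Width: No Specialisation

**Theorem 4.1.** *(Expert collapse and router freezing [4, Propositions 4.2 and 4.3])* *Fix a step $t\ge0$ and any example. There are deterministic numbers $C_t,\rho_t$ and a deterministic law $\nu_t$ such that, almost surely as $n\to\infty$:*

1. *The gates satisfy $p_t\to C_t\mathbf 1$, where $C_0=1/m$ for softmax and $C_0=1/2$ for sigmoid.*
2. *For every expert $k$, the empirical law of the coordinates of $y^k_t$ converges to $\nu_t$ in $\mathcal W_2$. The gate gradients satisfy $r_t\to\rho_t\mathbf 1$.*
3. *For softmax, $C_t=1/m$ and $g_t\to0$. Every row of $\nabla_{W^2}\mathcal L_t$ and of $n(W^2_t-W^2_0)$ tends to zero in $\|\cdot\|$.*

The proof is in Appendix B.1. It combines two mechanisms.

**Deterministic limits:** The only delicate operation in (2)–(4) is multiplying a Gaussian matrix by a vector that depends on it. We split the vector into a part on which the matrix has already been revealed and an orthogonal remainder. If the remainder vanishes in the limit, so does its image. Otherwise it contributes one independent Gaussian vector. In both cases, empirical laws continue to have deterministic limits.

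**Exchangeable experts:** Relabelling the experts does not change the law of the training run. Quantities attached to two different experts therefore have the same law at every width, and their deterministic limits must agree.

*Remark 4.2 (Variants).* The same proof allows any larger exponents $c_l$, since the additional powers of $n$ are convergent scalars. It allows a router or readout initialised at zero. It also allows multilayer experts whose activation $\phi$ has a bounded continuous derivative, because $\phi(s)$ and $\phi'(s)s'$ are then continuous with linear growth.

### 4.2 Finite Width: Rate of Collapse

**Proposition 4.3.** *(Finite-width symmetry)* *Suppose also that the loss gradients are locally Lipschitz, and that $0<\beta_2<1$ for Adam. For each step $t$ and example there are $C,c>0$ such that, for all $n$ and $0<\delta\le1$,*

$$\mathbb P\Big(\max_{j,k}\big(|z_{t,j}-z_{t,k}|+|r_{t,j}-r_{t,k}|\big)\ge\delta\Big)\le Ce^{-cn\delta^2}.$$

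The proof is in Appendix B.2 and takes no limits. For softmax, $g_k=p_k\sum_jp_j(r_k-r_j)$, so the router gradient is $O(n^{-1/2})$ in probability. This is the upper bound in the scaling predicted by [4, Remark B.10].

## 5 Standard Parametrisation and Sparse Routing

The two remaining results of [4] are independent of Theorem 4.1. Under SP, $b_1=0$, the other $b_l$ equal $1/2$, and all layers share the exponents $c$ and $d$. We follow [4, Appendix B.1] in using a single input and no bias.

**Proposition 5.1.** *(Router saturation under SP [4, Proposition 4.1])* *Train with SGD or Adam on an input $\xi\ne0$. Assume that $\nabla\ell$ is nonzero almost everywhere and grows at most polynomially. Choose $c$ so that $\|x_1-x_0\|$ has order one. Then, in probability, $\nabla_{W^2}\mathcal L_1\to0$, and the distance from $p_1$ to the one-hot vectors (softmax) or to $\{0,1\}^m$ (sigmoid) tends to zero.*

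The proof is in Appendix C. It is elementary but longer than the argument in [4], because it shows that the *gaps* between logits diverge, which softmax saturation requires.

*Remark 5.2 (Top-K routing).* Under μP-MoE and conditionally on $x_0\neq0$, the initial logits are independent $\mathcal N(0,\|x_0\|^2/n)$ variables. The indices of the $K$ largest therefore form a uniformly random $K$-subset at every width. This gives [4, Proposition 5.1].

## 6 Discussion

The collapse of soft routing follows from two properties: the experts are exchangeable, and averages over the width become deterministic. The precise form of the optimiser plays no role. A random router bias or a Top-K choice escapes the argument by introducing a scalar that stays random at infinite width.

Our proof does not produce the explicit recursions of [4, Appendix A], which are still needed to compute $\nu_t$ or the sigmoid value of $C_t$. It does not address moments above the second. We also do not treat the extensions in [4, Appendix G] to transformers or to activations with unbounded derivative.

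## Appendix Roadmap

- **Deterministic Limits (Appendix A)** proves the two lemmas.
- **Derivation of the μP-MoE Results (Appendix B)** completes the main theorem in B.1 and proves the finite-width bound in B.2.
- **Proof of Proposition 5.1 (Appendix C)** treats SP.

## A Deterministic Limits

A *family* $X$ is a list of $j$ random vectors in $\mathbb R^n$, given for each $n$, with $j$ fixed. We always include $\mathbf 1$ as a member. The row $X_\alpha\in\mathbb R^j$ lists the $\alpha$th coordinates of the members. We write $v\approx\bar v$ if $\|v-\bar v\|\to0$ almost surely.

**Definition A.1.** A family $X$ *settles* if the empirical law of its rows converges almost surely in $\mathcal W_2$ to a deterministic law. A *kernel step* on $X$ produces the vector

$$v_\alpha=\frac1n\sum_{\alpha'=1}^nF(X_\alpha,X_{\alpha'},\theta_n)\,w_{\alpha'}.$$

Here $w$ is a member of $X$, and $\theta_n$ is a finite list of random scalars converging almost surely to a constant $\theta$. The function $F$ is continuous and satisfies $|F(s,s',\cdot)|\le C(1+|s|)(1+|s'|)$, with $C$ uniform over bounded sets of the last argument.

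In a settled family, the inner products of members converge almost surely to constants. Adjoining a vector that is $\approx$ a member keeps the family settled. Taking $w=\mathbf 1$ shows that kernel steps include continuous coordinatewise maps of linear growth. In particular, they include linear combinations whose coefficients converge almost surely to constants.

**Lemma A.2.** *Let $X$ settle.*

*(a) If $v$ comes from a kernel step on $X$, then $(X,v)$ settles. If $\bar X\approx X$ member by member, and $\bar v$ comes from the same step on $\bar X$ with $\theta$ in place of $\theta_n$, then $\bar v\approx v$.*

*(b) If $\zeta$ is a Gaussian vector independent of $X$, then $(X,\zeta)$ settles.*

*Proof.* (a) Fix an outcome on which the assumed convergences hold. By (F1), realise the empirical laws of $(X,\bar X)$ by variables $(Z_n,\bar Z_n)\to(Z,Z)$ in $L^2$. Let primes denote an independent copy, and let $w(\cdot)$ select the coordinate belonging to $w$.

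The variables $F(Z_n,Z'_n,\theta_n)$ converge in probability to $F(Z,Z',\theta)$. They are dominated by $C(1+|Z_n|)(1+|Z'_n|)$, which converges in $L^2$ by independence. Hence they also converge in $L^2$. Cauchy–Schwarz in the primed variable gives

$$\mathbb E'\big[F(Z_n,Z'_n,\theta_n)\,w(Z'_n)\big]\longrightarrow\mathbb E'\big[F(Z,Z',\theta)\,w(Z')\big]\quad\text{in }L^2.$$

Together with $Z_n$, the left side has the empirical law of $(X,v)$, so this family settles. The corresponding expression for $\bar v$ has the same $L^2$ limit, so $\bar v\approx v$.

(b) Let $\varphi$ be bounded and continuous. Given $X$, the terms $\varphi(X_\alpha,\zeta_\alpha)$ are independent. By Hoeffding's inequality and Borel–Cantelli, their average minus its conditional mean tends to zero almost surely. That mean tends to $\mathbb E\varphi(Z,N)$, with $N$ an independent standard normal. A countable convergence-determining set of such $\varphi$ gives weak convergence, and (F2) gives convergence of the second moment. □

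**Lemma A.3.** *Take finitely many Gaussian vectors and Gaussian matrices $E^k$, all independent. Start with the family of these vectors and perform a fixed finite sequence of operations. Each operation adjoins either the result of a kernel step, or $E^kv$ or $(E^k)^\top v$ for a member $v$. Then the resulting family settles.*

*Proof.* By induction on the operations, we maintain an auxiliary settled family $Y$ with two properties.

1. Every vector computed so far is $\approx$ a member of $Y$.
2. For each $k$ we have $E^k=L^k+P^kH^kQ^k$. The $H^k$ are Gaussian matrices, independent of each other and of $Y$. The matrices $P^k,Q^k$ are orthogonal projections. Each of $L^k$, $I-P^k$ and $I-Q^k$ is a fixed finite sum of terms $u'u^\top/n$ with $u,u'\in Y$.

Property 1 implies the lemma. Initially $Y$ is the starting family, $L^k=0$, $P^k=Q^k=I$ and $H^k=E^k$.

Adjoining a function of $Y$ to $Y$ preserves Property 2. For a kernel step, we therefore adjoin the vector $\bar v$ of Lemma A.2(a). Since $(u'u^\top/n)v=\langle u,v\rangle u'$, the same lemma lets us adjoin $L^kv$, $P^kv$ or $Q^kv$ for any $v\in Y$.

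Now consider a product $Ev$, where we drop the index $k$. Transposes are handled identically, because $E^\top=L^\top+QH^\top P$. By Property 1 and (F2), we may assume $v\in Y$. Then $\|Qv\|$ converges almost surely to a constant $\sigma$.

**Case $\sigma=0$:** By (F2), $Ev=Lv+PHQv\approx Lv$. Adjoin $Lv$.

**Case $\sigma>0$:** Put $u=Qv/\|Qv\|$. (If $Qv=0$, choose any $u$ in the range of $Q$ with $\|u\|=1$, measurably in $Y$. This is possible for large $n$.) Since $u\approx Qv/\sigma$, we may adjoin $u$. Let $\Pi=uu^\top/n$ be the projection onto $u$, let $\zeta'$ be a fresh Gaussian vector, and set

$$\zeta=Hu,\qquad H_+=H(I-\Pi)+\zeta'u^\top/n.$$

Given $Y$, the vector $\zeta$ is a Gaussian vector independent of $H(I-\Pi)$. Thus $H_+$ is a Gaussian matrix, and $Y$, $\zeta$, $H_+$ and the other $H^k$ are mutually independent. By Lemma A.2 we may adjoin $\zeta$, and then $P\zeta$. Set

$$Q_+=Q-\Pi,\qquad L_+=L+(P\zeta)u^\top/n.$$

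Because $Qu=u$ and $Qv$ is a multiple of $u$, the matrix $Q_+$ is an orthogonal projection with $Q_+u=Q_+v=0$. Consequently

$$E=L_++PH_+Q_+,\qquad Ev=L_+v.$$

Adjoining $L_+v$ restores both properties. □

## B Derivation of the μP-MoE Results

### B.1 Proof of Theorem 4.1

**The limits exist.** Run (2)–(4) for $t$ steps, and then run (2)–(3) on the chosen example. We check inductively that each new vector comes from an operation of Lemma A.3.

If this holds so far, the vectors computed so far settle. The scalars $z,p,f,\chi,r,g$ computed so far are continuous functions of their inner products. They therefore converge almost surely to constants and may serve as $\theta_n$. There are three kinds of new vector.

- The linear combinations in (2) and (3) are kernel steps.
- By (1), the updates to the columns of $U$ and the rows of $R,V$ are continuous coordinatewise maps of linear growth.
- A product with $E^k_s=E^k_0+\sum_{s'<s}\Delta E^k_{s'}$, or with its transpose, is a Gaussian product plus kernel steps. Indeed, the $(\alpha,\alpha')$ entry of $n\Delta E^k_{s'}$ is $-\eta\Psi_{s'}[p_kq_\alpha x_{\alpha'}]$, which has the required growth by (1).

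Hence $z_{t,k}$, $r_{t,k}$, $\|x_t\|$ and the empirical law of $y^k_t$ have deterministic almost sure limits.

**The limits agree.** Permuting the pairs $(R_k,E^k)$ leaves $f$ unchanged. It therefore permutes their gradients and fixes those of $U$ and $V$. The same entrywise rule updates every expert, so the permutation commutes with training. It also preserves the law of the initialisation.

At each width, the law of $(z_{t,k},r_{t,k},y^k_t)$ is thus the same for every $k$, and so are the deterministic limits. This proves part 2 and gives $z_t\to\kappa_t\mathbf 1$ for a constant $\kappa_t$. Hence $p_t\to G(\kappa_t\mathbf 1)=C_t\mathbf 1$. Given $x_0$, we have $z_{0,k}\sim\mathcal N(0,\|x_0\|^2/n)$, so $\kappa_0=0$. This proves part 1.

**Softmax freezes.** For softmax, $G(\kappa_t\mathbf 1)=\mathbf 1/m$. Differentiating $\sum_kG_k=1$ gives $G'(z)^\top\mathbf 1=0$, so

$$g_t\to\rho_t\,G'(\kappa_t\mathbf 1)^\top\mathbf 1=0.$$

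Row $k$ of $g_tx_t^\top$ has norm $|g_{t,k}|\,\|x_t\|\to0$. This applies to every example in every batch, so the rows of each $\nabla_{W^2}\mathcal L_s$ vanish. By (1) and (4), so do the rows of $R_t-R_0$. □

### B.2 Proof of Proposition 4.3

We use Maurey's inequality [8]: for the standard Gaussian measure $\mu$ in any dimension and any Borel set $A$ of positive measure, $\int e^{\operatorname{dist}(\omega,A)^2/4}\,d\mu(\omega)\le1/\mu(A)$. In particular,

$$\mu(A)\mu(B)\le e^{-\operatorname{dist}(A,B)^2/4}.\tag{5}$$

Let $\omega$ list the standard normal entries of $U_0,R_0,V_0$ and $\sqrt nE^k_0$. Let $S$ be the set where every initial vector has $\|\cdot\|\le2$ and every $\|E^k_0\|_{\rm op}\le3$. By (F2), $\mu(S^c)\le Ce^{-cn}$.

Call a quantity *tame* if on $S$ it is bounded by $C$ and is $C/\sqrt n$-Lipschitz in $\omega$, with $C$ independent of $n$. Vectors are measured in $\|\cdot\|$ and $n\times n$ matrices in operator norm. The initial parameters are tame. Tameness is preserved by sums, multiplication by tame scalars, inner products, matrix–vector products and locally Lipschitz functions of scalars.

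Each $\Psi_t$ is Lipschitz and vanishes at zero. For Adam this holds because $\hat m$ is linear and $\sqrt{\hat v}$ is a norm. The updates of $U,R,V$ are therefore tame. The identity $\|qx^\top/n\|_F=\|q\|\,\|x\|$ shows that $\Delta E^k$ is tame in Frobenius norm, and hence in operator norm. By induction, $z_t$ and $r_t$ are tame.

Let $D$ be $z_{t,j}-z_{t,k}$ or $r_{t,j}-r_{t,k}$, and put $A=\{\omega\in S:D\ge\delta/2\}$. Swapping experts $j$ and $k$ maps $A$ to a set $B\subset S$ of equal measure on which $D\le-\delta/2$. Tameness gives $\operatorname{dist}(A,B)\ge\delta\sqrt n/C$. By (5), $\mu(A)\le e^{-n\delta^2/(8C^2)}$. A union bound over ordered pairs finishes the proof. □

## C Proof of Proposition 5.1

Quantities without a time index are taken at initialisation, and dots denote Euclidean products. As before, $r=\nabla_p\ell$ and $g=\nabla_z\ell$. We write $A\gtrsim B$ if $\liminf_n\mathbb P(A\ge\kappa B)\to1$ as $\kappa\downarrow0$.

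**The first gradient has no ties.** Put $F_k=W^4y^k$. Conditioning on $x$ and then on the $y^k$ shows that the entries of $z,F_1,\dots,F_m$ converge in law to independent $\mathcal N(0,|\xi|^2)$ variables. In this limit, condition on $p$ and $f=\sum_kp_kF_k$. Almost surely $\chi\ne0$, and $r=(\chi\cdot F_k)_k$ is a non-degenerate Gaussian on the hyperplane $p\cdot r=\chi\cdot f$.

For softmax, $g_k-g_j=p_kr_k-p_jr_j-(p_k-p_j)\chi\cdot f$. For sigmoid, $g_k=p_k(1-p_k)r_k$. Neither expression is constant on the hyperplane, so each is almost surely nonzero.

For softmax, consider any pair of distinct indices. For sigmoid, pair any index with a dummy index whose router row and gradient are zero. Order the pair so that $\delta=g_k-g_j\ge0$. Then $\delta\gtrsim1$, and it suffices to prove

$$z_{1,j}-z_{1,k}\gtrsim\sqrt n.\tag{6}$$

Indeed, (6) saturates the gate and makes $G'(z_1)=O(e^{-n^{1/3}})$ with probability tending to one. The other factors of $\nabla_{W^2}\mathcal L_1$ are polynomially bounded in probability.

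**The first step.** Each weight moves by $-\lambda\psi$ of its gradient, where $\lambda=\eta n^{-c}$. Here $\psi(s)=s$ for SGD and $\psi(s)=s/(|s|+\epsilon n^{-d})$ for Adam. Set

$$u=\sqrt n\,\nabla_x\ell,\qquad\Phi(s)=\lambda\sum_i\xi_i\psi(s\xi_i/\sqrt n),\qquad w=\psi(g_kx)-\psi(g_jx).$$

Then $x_1=x-\Phi(u)$, and

$$z_{1,j}-z_{1,k}=(W^2_j-W^2_k)\cdot x_1+\lambda\,w\cdot x_1.\tag{7}$$

Condition on $x,z,y^1,\dots,y^m$ and $W^4$. The router and expert matrices remain independent centred Gaussians on $x^\perp$. Since $\nabla_x\ell=(W^2)^\top g+\sum_ip_i(W^4W^{3,i})^\top\chi$, we can write

$$u=\tilde u+\tau x,\qquad\tilde u\sim\mathcal N(0,\sigma^2I),\qquad\sigma^2=|g|^2+|p|^2|(W^4)^\top\chi|^2.$$

Here $\sigma$ and $1/\sigma$ are $O_{\mathbb P}(1)$. Also $\tau=O_{\mathbb P}(n^{-1/2})$, because $x\cdot u=\sqrt n(z\cdot g+\chi\cdot f)$. Gaussian regression on $\tilde u$ gives

$$W^2_k-W^2_j=n^{-1/2}\big(\delta u/\sigma^2+\zeta\big)+O_{\mathbb P}(n^{-1})\,x,$$

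where $\zeta$ is conditionally a centred Gaussian, independent of $u$, with covariance at most $2I$.

**Propagating update.** The function $\Phi$ is odd, increasing and concave on $[0,\infty)$, so

$$\min(1,|s|)\,\Phi(1)\le|\Phi(s)|\le(1+|s|)\,\Phi(1).$$

The hypothesis on $c$ therefore says that $\Phi(1)$ has order one. It follows that $u\cdot\Phi(u)\gtrsim n$. The first term of (7) equals $\delta\,u\cdot\Phi(u)/(\sigma^2\sqrt n)+O_{\mathbb P}(1)$, which is $\gtrsim\sqrt n$.

**Effective update.** It remains to show that $\lambda\,w\cdot x_1\ge-o_{\mathbb P}(\sqrt n)$. Since $w_\alpha x_\alpha\ge0$, the sum $w\cdot\Phi(\tilde u+\tau x)$ increases with $\tau$. With probability tending to one, it is bounded above by its value at $\tau=n^{-1/4}$.

The summands there are conditionally independent, with variances $O_{\mathbb P}(1)w_\alpha^2$. Their means are at most $O_{\mathbb P}(n^{-1/4})w_\alpha x_\alpha$. To see this, note that $h\mapsto\mathbb E\Phi(\tilde u_\alpha+h)$ is odd, and that differentiating the Gaussian density bounds its derivative on $[-1,1]$. Hence, with probability tending to one,

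$$w\cdot x_1\ge\tfrac12\,w\cdot x-O_{\mathbb P}(|w|).\tag{8}$$

Suppose first that $d<1/2$, which includes SGD. Since $\psi$ is $O(n^d)$-Lipschitz, $|w|^2\le O_{\mathbb P}(n^d)\,w\cdot x$. On bounded intervals $\psi'$ is at least a constant times $n^{-|d|}$, so the coordinates with $1\le|x_\alpha|\le2$ give $w\cdot x\gtrsim n^{1-|d|}$. Thus $|w|=o_{\mathbb P}(w\cdot x)$, and the right side of (8) is positive with probability tending to one.

If $d\ge1/2$, then $\lambda$ has order one and $|w_\alpha|\le2$. Splitting at $|x_\alpha|=n^{-1/4}$ gives $|w|^2\le O_{\mathbb P}(n^{3/4})+2n^{1/4}\,w\cdot x$. The right side of (8) is therefore at least $-O_{\mathbb P}(n^{3/8})$. In both cases (6) follows. □
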